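\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\def\P{\operatorname{\bf P}}
\def\E{\operatorname{\bf E}}
\def\up{\overline}
\def\low{\underline}
\def\S{{\cal S}}\def\X{{\cal X}}\def\Y{{\cal Y}}\def\O{{\cal O}}\def\F{{\cal F}}
\def\eps{\varepsilon}
\def\I{{\bf 1}}

\begin{document}

\title{\bf Universal Learnability of Reinforcement Problems\\
with Arbitrary State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We construct a single policy whose average reward converges almost surely to
the best possible value in every environment that has no traps and is
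\emph{confined}. Confined means that sets of states which shrink to the empty
set can be occupied only for a vanishing fraction of the time. The state lies
in an arbitrary Borel space. It is either observed, or hidden behind percepts
that have densities, as all percepts from a finite alphabet do. We assume no
countable class of models, no continuity, and no rate of mixing or recovery.
For ergodic dynamics confinement is also necessary: it holds if and only if an
agent that knows the model and sees the state has an almost surely optimal
policy for every reward function. Thus ergodic dynamics that can be controlled
optimally for all rewards can be learned with no prior knowledge, even under
partial observation.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An agent placed in an unknown environment, for a single run that is never
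reset, would like to earn in the long run as much as an agent that knows the
environment. A policy that does so in every member of a class is called
\emph{self-optimizing} for the class. When actions do not affect the data, such
a demand can be met without a model. One regression rule is consistent for all
distributions \cite{Stone}, and one decision rule is optimal for all stationary
ergodic sequences \cite{Algoet}. This paper proves a theorem of the same kind
for agents whose actions change the world.

\paradot{Learning in reactive worlds}
Ryabko and Hutter \cite{RH06,RH08} allowed percepts to depend arbitrarily on
the past. They showed that every \emph{countable} class of \emph{value-stable}
environments has a self-optimizing policy, where value-stability means that the
damage done by any $k$ steps can be repaired at cost $o(k)$. They also showed
that neither hypothesis can simply be deleted. As their main open problem they
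asked for a necessary and sufficient condition such that the class of all
environments satisfying it has a self-optimizing policy.

The uncountable classes known to be learnable have additional structure. Finite
connected partially observable Markov decision processes (POMDPs) are learned in
\cite{EKM}, and environments of finite Markov order in \cite{FMVW}. Regret
bounds for finite POMDPs hold under positivity and rank conditions \cite{XCGZ}.
On continuous state spaces, the guarantees of \cite{OR,KY} require an observed
state and continuity of rewards and transitions. For hidden states even the
existence of the long-run value is delicate. It is known for finite state spaces
\cite{RSV,VZ}, and for continuous ones under conditions such as contraction of
the filter \cite{DKY}.

Exact conditions for learning \emph{all measurable} targets were found by
Hanneke \cite{Hanneke} in supervised learning, and by Blanchard, Hanneke and
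Jaillet \cite{BHJ} for contextual bandits. In both settings the inputs do not
react to the learner.

\paradot{What's new}
We replace countability and value-stability by one qualitative condition,
\emph{confinement}. It is a controlled form of Hanneke's Condition~1
\cite{Hanneke} and a relative of Doeblin's condition for Markov chains. There
are three results, all about the same policy $p^*$. They concern environments in
which the state is observed or the percepts have densities.

First, $p^*$ is self-optimizing in every confined environment without traps.
Confined environments include finite-state systems driven by arbitrary
stationary ergodic inputs, and stable nonlinear systems with Gaussian noise and
merely measurable dynamics.

Second, if the dynamics is confined and connected, then nothing has to be assumed
about traps. An almost surely optimal policy exists, and $p^*$ is one. This
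extends the asymptotic guarantee of \cite{EKM} from finite to Borel hidden state
spaces, with no assumption on the filter.

Third, for ergodic dynamics confinement is necessary and sufficient. It already
follows from the existence of optimal policies for all reward functions. For
ergodic dynamics with unknown rewards, this solves the problem of Ryabko and
Hutter.

\paradot{Contents}
Section~\ref{secNot} fixes the framework and Section~\ref{secSetup} defines
confinement. Section~\ref{secMain} states the two sufficiency theorems, explains
their proofs and gives examples. Section~\ref{secNec} treats necessity, and
Section~\ref{secDisc} lists what remains open. The three theorems are proved in
the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation \& Definitions}\label{secNot}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Strings and probabilities}
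We write $z_{k:n}=z_k\dots z_n$, $z_{<n}=z_{1:n-1}$ and
$r_{k..n}=r_k+\dots+r_n$. All spaces are standard Borel, and all sets and
functions are measurable. The integral of $f$ with respect to $m$ is $m(f)$.

\paradot{The agent framework}
Fix a finite set $\Y$ of $A\ge2$ actions and an uncountable observation space
$\O$. Any other space is identified with a Borel subset of $\O$ when needed. A
\emph{percept} is a pair $x=(r,o)\in\X:=[0,1]\times\O$ of a reward and an
observation.

An \emph{environment} consists of a state space $\S$, a law for the initial state
$s_1$, and a kernel $Q(dx,ds'|s,y)$. At step $t$ the agent chooses $y_t$, and
$(x_t,s_{t+1})$ is drawn from $Q(\cdot|s_t,y_t)$. The agent sees only
$z_t:=y_tx_t$. The marginal $P(ds'|s,y)$ of $Q$ is the \emph{dynamics}, and
$Pf(s,y):=\int f(s')P(ds'|s,y)$. This framework allows arbitrary dependence on
the past, since the state may contain the whole history.

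A \emph{policy} $p$ may use private randomness. It is described by its action
probabilities $p(y|z_{<t})$. To \emph{start} $p$ at a later step means to run it
with an empty history. We write $\P^p_s$ and $\E^p_s$ when $p$ is started in
state $s$. Let $u$ be the policy that picks actions uniformly at random, and let
$P_u$ be the kernel of the states under $u$. The law of $(s_{1:n+1},z_{1:n})$
under $p$ has the density
\begin{equation}\label{eq:dens}
  \prod_{t=1}^n A\,p(y_t|z_{<t})\;\le\;A^n
\end{equation}
with respect to its law under $u$.

Let $\F_t$ be generated by $s_{1:t}$ and $z_{<t}$. If the $X_t$ are uniformly
bounded and $X_t$ is $\F_{t+k}$-measurable for a fixed $k$, then
\begin{equation}\label{eq:lln}
  \frac1T\sum_{t\le T}\big(X_t-\E[X_t|\F_t]\big)\to0\quad\text{a.s.}
\end{equation}
This is the law of large numbers for martingale differences, applied to each
residue class modulo $k$.

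\paradot{Markov chains}
A kernel $R$ on $\S$ is \emph{positive Harris} if it has an invariant probability
$\mu$ and, for some probability $\lambda$, every set of positive
$\lambda$-measure is visited a.s.\ from every state. We use three standard
properties of such kernels \cite[Ch.~9, 10, Prop.~5.2.4, Thm.~13.3.4]{MT}.
\begin{itemize}
\item[(H1)] For every initial law $\beta$, $\frac1n\sum_{t=1}^n\beta R^t\to\mu$
in total variation. In particular $\mu$ is unique and the stationary chain is
ergodic.
\item[(H2)] We have $\lambda\ll\mu$, and every set of positive $\mu$-measure is
visited a.s.\ from every state.
\item[(H3)] $\S$ is a countable union of \emph{small} sets. A set $G$ is small if
there are $\ell\ge1$, $\alpha>0$ and a probability $\psi$ with
$R^\ell(s,\cdot)\ge\alpha\psi$ for all $s\in G$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{secSetup}
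%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a given environment, let $\up V(p)$ and $\low V(p)$ be the upper and lower
limits of $\frac1Tr_{1..T}$ under $p$. Let $V^*$ be the least constant such that
$\up V(p)\le V^*$ a.s.\ for every $p$. A policy is \emph{optimal} if
$\low V(p)=V^*$ a.s. As in \cite{RH06}, an environment is \emph{explorable} if it
has an optimal policy, and a policy is \emph{self-optimizing} for a class if it is
optimal in every member.

A level $V$ is \emph{recoverable} if, for every $n\ge0$, some policy that acts as
$u$ on the first $n$ steps has $\low V\ge V$ a.s. The environment is recoverable
if the level $V^*$ is. This is the absence of traps described in \cite{RH06}. It
says nothing about how long recovery takes.

An environment is \emph{regular} if one of the following holds.
\begin{itemize}
\item The state is \emph{observed}: $o_t=s_{t+1}$. The environment is then a
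Markov decision process (MDP).
\item The percepts are \emph{dominated}:
$Q(dx,ds'|s,y)=q(x|s,y,s')\,\vartheta(dx)\,P(ds'|s,y)$ for some function $q$ and
some probability $\vartheta$ on $\X$.
\end{itemize}
Percepts are dominated whenever the alphabet is countable, so all environments of
\cite{RH06} are regular. The agent is told neither which case holds nor
$\vartheta$.

\begin{definition}[confined environments]
For $B\subseteq\S$, let $\kappa(B)$ be the least constant such that under every
policy
\[
  \limsup_{T\to\infty}\frac1T\sum_{t\le T}\I_B(s_t)\;\le\;\kappa(B)\quad\text{a.s.}
\]
The environment is \emph{confined} if $\kappa(B_k)\to0$ whenever
$B_k\downarrow\emptyset$.
\end{definition}

We call the left-hand side the \emph{upper frequency} of $B$. On a countable state
space, confinement says that for each $\eps$ some finite set holds all but a
fraction $\eps$ of the time, whatever the agent does. On a general space every
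state may be new. What is excluded is that the agent keeps spending its time in
ever more exceptional sets.

The same input--output behaviour can be represented with different state spaces.
The policy below does not depend on the representation, so it suffices that one
regular representation is confined.

A \emph{stationary policy} $\pi$ draws $y_t$ from a distribution
$\pi(\cdot|s_t)$. The next definition uses such policies to describe the dynamics,
whether or not the agent can see the state.

\begin{definition}[connected and ergodic dynamics]
The dynamics is \emph{connected} if $P_u$ is positive Harris, with invariant
probability $\mu$, and every set of $\mu$-measure one is visited a.s.\ from every
state under every stationary policy.

It is \emph{ergodic} if all stationary policies give positive Harris chains with a
common measure $\lambda$.
\end{definition}

Finite dynamics in which every state can be reached from every other is connected.
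Ergodic dynamics is connected, because $\lambda\ll\mu$. Ergodicity here refers to
all stationary policies, so it is stronger than the notion of that name in
\cite{RH06}. Neither definition involves a rate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}[confined and recoverable $\Rightarrow$ self-optimizing]\label{th:rec}
There is a policy $p^*$, depending only on $\Y$ and $\O$, such that in every
regular confined environment $\low V(p^*)\ge V$ a.s.\ for every recoverable level
$V$. In particular, $p^*$ is self-optimizing for the class of all regular,
confined, recoverable environments.
\end{theorem}

\begin{theorem}[confined and connected $\Rightarrow$ self-optimizing]\label{th:con}
Every regular confined environment with connected dynamics is explorable, and
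$p^*$ is self-optimizing for the class of all such environments.
\end{theorem}

The proofs are in Appendices~\ref{appA} and~\ref{appB}. Here is the idea.

The policy $p^*$ runs the bandit algorithm Exp3 \cite{ACFS} over a fixed countable
list of policies and hands control to each for longer and longer rounds, in the
manner of \cite{FM,PH}. The difficulty is that the rounds might always begin in
exceptional states, from which recovery takes longer than a round. We therefore end
each round at a memoryless random time. The states in which rounds begin are then
a fair sample of all visited states, by the principle that memoryless arrivals see
time averages \cite{Wolff}. Confinement says that exceptional states are a small
part of this sample.

The same device makes the list rich enough. Suppose that some policy does well,
for a long but finite time, from most states. Approximate it by a finite decision
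tree, and restart the tree at memoryless times. This gives a policy on the list
that does well forever, from almost every state.

It remains to find one policy that does well from most states without being told
the state. Under recoverability, such a policy guesses a past and plays the
matching recovery policy until the rewards refute the guess. Under connectedness
we show that, for every $V<V^*$, some policy started from $\mu$ keeps its running
average at or above $V$ forever with positive probability. Whenever it fails,
random play restores $\mu$ approximately and it can try again.

The next proposition shows that common stability assumptions imply confinement.

\begin{proposition}[sufficient conditions]\label{prop:ex}
An environment is confined in each of the following cases.
\begin{itemize}
\item[(i)] $\S$ is finite.
\item[(ii)] The states are pairs $(\omega,j)$ with $j\in\{1,\dots,J(\omega)\}$ and
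$J(\omega)<\infty$, where $(\omega_t)$ is a stationary ergodic process that the
actions do not affect.
\item[(iii)] $P(\cdot|s,y)\ge\alpha\lambda$ for all $s,y$, for some $\alpha>0$ and
some probability $\lambda$.
\item[(iv)] There are $\Phi:\S\to[0,\infty)$, $\gamma\in[0,1)$ and $b$ with
$P\Phi(s,y)\le\gamma\Phi(s)+b$. Moreover, for each $M$ there is a finite measure
$m_M$ with $P(\cdot|s,y)\le m_M$ whenever $\Phi(s)\le M$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $B_k\downarrow\emptyset$. In case (i), $B_k$ is eventually empty. In case
(ii), the projections $B_k'$ of $B_k$ to the first coordinate decrease to
$\emptyset$, because the fibres are finite. The ergodic theorem gives
$\kappa(B_k)\le\P(\omega_1\in B_k')\to0$.

(iii) Put $\hat Pf:=\max_yPf(\cdot,y)$. For $f\ge0$ we have
$\sup\hat Pf\le\lambda(f)+(1-\alpha)\sup f$ and $\hat Pf\le AP_uf$. Hence, by
(\ref{eq:lln}),
\[
  \kappa(B_k)\le\sup\hat P^n\I_{B_k}\le(1-\alpha)^n+\sum_{i<n}A^i\,\lambda P_u^i(B_k).
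\]
Let $k\to\infty$ and then $n\to\infty$.

(iv) Condition on $s_1$ and put $U_t:=\sqrt{\Phi(s_t)}$. Then $\E U_t^2$ is
bounded, and $\E[U_{t+1}|\F_t]\le\sqrt\gamma\,U_t+\sqrt b$. The law of large
numbers for $L^2$-bounded martingale differences gives
$\limsup\frac1T\sum_{t\le T}U_t\le C:=\sqrt b/(1-\sqrt\gamma)$ a.s. So the upper
frequency of $\{\Phi>M\}$ is at most $C/\sqrt M$. By (\ref{eq:lln}),
$\kappa(B_k)\le C/\sqrt M+m_M(B_k)$. Let $k\to\infty$ and then $M\to\infty$.
\end{proof}

\paradot{(PO)MDPs}
Theorem~\ref{th:con} now applies to familiar models, with arbitrary measurable
rewards and with hidden or observed states.

\begin{corollary}[universal consistency]
The policy $p^*$ is optimal in every regular environment whose dynamics is finite
and connected, or satisfies (iii), or has the form
\[
  s_{t+1}=f(s_t,y_t)+\zeta_t\quad\text{on }\mathbb R^d .
\]
Here the $\zeta_t$ are i.i.d.\ nondegenerate Gaussian vectors, and $f$ is any
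measurable function with $|f(s,y)|\le\gamma|s|+b$ for some $\gamma<1$ and $b$.
\end{corollary}

\begin{proof}
The first case is confined by (i). Dynamics satisfying (iii) is confined and
ergodic. In the last case (iv) holds with $\Phi(s)=|s|$. Bounded sets are small for
$P_u$, so $P_u$ is positive Harris by the drift criterion \cite[Thm.~11.3.4]{MT}.
Its invariant law is equivalent to Lebesgue measure, so every set of full measure
is entered in one step.
\end{proof}

\paradot{An example that is not value-stable}
Let the state jump from $0$ to $j\ge1$ with probability $2^{-j}$ and then count
down to $0$. The state is observed, and the reward is $1$ at state $0$ and $0$
elsewhere. This environment is connected, and it is confined by (iv) with
$\Phi(j)=(3/2)^j$. Yet histories of length one can be followed by arbitrarily long
stretches without reward. So recovery need not be uniform over past percepts, as
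Ryabko and Hutter suspected \cite[Sec.~6]{RH06}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessity of confinement}\label{secNec}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Any policy that is self-optimizing for all rewards needs optimal policies to exist
for all rewards. For ergodic dynamics this trivial necessary condition is
sufficient.

\begin{theorem}[explorable $\Leftrightarrow$ confined $\Leftrightarrow$ learnable]\label{th:nec}
For ergodic dynamics $P$ the following are equivalent.
\begin{itemize}
\item[(a)] For every initial state and every $B\subseteq\S$, the MDP with dynamics
$P$ and rewards $r_t=\I_B(s_t)$ is explorable.
\item[(b)] For every initial state, the MDP with dynamics $P$ is confined.
\item[(c)] The policy $p^*$ is optimal in every regular environment with dynamics
$P$, from every initial state.
\end{itemize}
\end{theorem}

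The policies in (a) may depend on the dynamics, the reward and the initial state.
The policy in (c) depends on none of them.

The proof is in Appendix~\ref{appC}. Its main part shows that (a) implies (b).
Ergodicity forces every policy to spend, on average, a positive fraction of its
time in any set $G$ with $\lambda(G)>0$. If confinement fails, we find such a set
$G$ and a gamble that succeeds with a fixed probability. On success the state stays
mostly outside $G$ for a period much longer than the whole past. Repeating the
gamble drives the upper average of the reward $\I_{\S\setminus G}$ arbitrarily
close to $1$, a level that no policy can sustain.

Ergodicity alone is not enough, and neither is explorability for the one reward
function at hand. The following construction is in the spirit of an example of
Fisher and Ross \cite{FR}.

\begin{proposition}[confinement cannot be dropped]
There is a class of ergodic, recoverable MDPs with countably many states and two
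actions that has no self-optimizing policy.
\end{proposition}

\begin{proof}
Fix $\theta\in\{0,1\}^{\{0,1,\dots\}}$. There are levels $j=0,1,\dots$ with reward
$1$, and the agent starts at level $0$. At level $j$, action $\theta_j$ leads to
level $j+1$ or to level $0$ according to a fair coin. The other action leads to
pit $j$, a path of $2^j$ states with reward $0$ after which the agent is at level
$0$.

Consider an excursion from level $0$, given $\theta$ and the past. Let $q_i$ be the
probability that the first wrong action would occur at level $i$ if all coins led
upwards. Pit $i$ is entered with probability $2^{-i}q_i$, so the expected time in
it is $q_i$. The expected time is thus at most $1$ in the pits and at most $2$ on
the levels. Level $0$ is reached a.s.\ from every state, so the MDP is ergodic. It
is recoverable with $V^*=1$.

Take any policy and draw $\theta$ uniformly at random. Put $n=2^j$. Let $X$ be the
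time spent in pits $0,\dots,j$ during the first $n$ excursions, and let $R$ be the
event that one of these excursions reaches level $j$. The first action at level $j$
is wrong with probability $1/2$, so $\E X\ge n\P(R)/2$. An excursion reaches level
$j$ with conditional probability $(1-\sum_{i<j}q_i)/n$. Summing over those of the
$n$ excursions that start before level $j$ has been reached gives
\[
  \P(R)\ge1-\P(R)-\E X/n .
\]
The two inequalities yield $\E X\ge n/5$.

Each excursion contributes at most $n$ to $X$, with conditional mean at most $1$.
Hence $\E X^2\le2n^2$, and so $X/n$ does not tend to $0$ in probability as
$j\to\infty$. But the first $n$ excursions a.s.\ spend $O(n)$ steps on the levels,
so a self-optimizing policy would have $X/n\to0$ a.s.
\end{proof}

Some restriction on the percepts is needed as well.

\begin{claim}
Theorems~\ref{th:rec} and~\ref{th:con} fail without regularity.
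\end{claim}

\begin{proof}
Let states and observations be infinite binary sequences, with $o_t$ i.i.d.\
uniform. Obtain $s_{t+1}$ by deleting the first bit of $s_t$ and adding $o_t$
modulo $2$. The reward is $1$ if $y_t$ is the first bit of $s_t$, and $0$
otherwise. The states $s_2,s_3,\dots$ are i.i.d., so the environment is confined
and ergodic. For each fixed $s_1$ it is recoverable with $V^*=1$. If $s_1$ is drawn
uniformly, the first bit of $s_t$ is independent of $z_{<t}$, and every policy has
average reward $1/2$ a.s. Hence no policy is optimal for all $s_1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Among regular confined environments, traps are the only obstacle to asymptotic
learning, and one policy serves all environments without them. For ergodic dynamics
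and unknown rewards, knowing the dynamics does not enlarge the set of learnable
problems.

We have proved necessity only for ergodic dynamics. Outside that case there are
learnable environments that are not confined in their natural representation, such
as the infinitely armed bandit of \cite{RH06}. Our theorems also do not contain the
theorem of \cite{RH06}. Every deterministic passive environment is value-stable,
and by Theorem~\ref{th:rec} they cannot all have confined representations. An exact
condition for all connected dynamics remains open.

The guarantees are asymptotic, and $p^*$ is not meant as a practical algorithm. It
also relies on randomization for its restarts. We do not know whether a
deterministic policy can replace it.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:rec}}\label{appA}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

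Let $\xi:=\sum_{n\ge1}2^{-n}\xi_n$, where $\xi_n$ is the law of $s_n$ under $u$. By
(\ref{eq:dens}), a $\xi$-null set is a.s.\ never visited, under any policy.

\begin{lemma}\label{lem:ac}
Let the environment be confined, and let $\rho$ be a probability such that
$\rho(B)=0$ implies $\kappa(B)=0$, for instance $\rho=\xi$. Then $\rho(B_k)\to0$
implies $\kappa(B_k)\to0$.
\end{lemma}

\begin{proof}
Otherwise pass to a subsequence with $\sum_k\rho(B_k)<\infty$ and
$\inf_k\kappa(B_k)>0$. The sets $C_k:=\bigcup_{j\ge k}B_j$ decrease to a
$\rho$-null set $C$. Since $\kappa$ is monotone and subadditive,
$\kappa(B_k)\le\kappa(C_k\setminus C)\to0$, a contradiction.
\end{proof}

\paradot{Rounds}
For a policy $p$ and an integer $N\ge1$ put
\[
  v_N(p,s):=\frac1N\sum_{t\ge1}\Big(1-\frac1N\Big)^{t-1}\E^p_s\,r_t\;\in[0,1].
\]
The lower limit of Abel means is at least that of Ces\`aro means. With Fatou's
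lemma this gives
\begin{equation}\label{eq:abel}
  \P^p_s\big(\low V\ge V\big)=1\quad\Longrightarrow\quad\liminf_Nv_N(p,s)\ge V .
\end{equation}

A \emph{round of scale $N$} starts a policy $p$ and, after each step, ends with
probability $1/N$, independently of everything else. Its length has mean $N$ and
second moment at most $2N^2$. Let $\sigma$ be its first state and $\sigma'$ the
state that follows its last step. Conditionally on $\sigma$ and everything before
the round,
\begin{equation}\label{eq:round}
  \E\sum_{t\in\text{round}}r_t=Nv_N(p,\sigma),\qquad
  \E\sum_{t\in\text{round}}f(s_{t+1})=N\E f(\sigma')
\end{equation}
for every bounded $f$. Both identities hold because the round has an $i$-th step
with probability $(1-1/N)^{i-1}$, and then ends there with probability $1/N$.

Let $p^{[N]}$ be the policy that plays $p$ in consecutive rounds of scale $N$.

\begin{lemma}\label{lem:restart}
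Under $p^{[N]}$, from any state,
$\frac1T\sum_{t\le T}\big(r_t-v_N(p,s_{t+1})\big)\to0$ a.s.
\end{lemma}

\begin{proof}
Put $f=v_N(p,\cdot)$, and let $\sigma_j$ be the first state of round $j$. By
(\ref{eq:round}), the variables
\[
  \sum_{t\in\text{round }j}\big(r_t-f(s_{t+1})\big)+Nf(\sigma_{j+1})-Nf(\sigma_j)
\]
are martingale differences with bounded second moments. Their sum over $j\le J$ is
a.s.\ $o(J)$, and the last two terms telescope. The length of round $J$ is a.s.\
$o(J)$, so an unfinished round is negligible.
\end{proof}

\paradot{The list of candidates}
Fix a refining sequence of finite partitions of $\X$ that generates its Borel sets.
Call a policy \emph{simple} if it acts as $u$ after some step $H$, and until then
its action probabilities are rational and depend only on the past actions and on
the cells, in one of these partitions, of the past percepts. There are countably
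many simple policies.

\begin{lemma}\label{lem:simple}
For every policy $p$, initial law and $H$, the law of $(s_{1:H+1},z_{1:H})$ under
$p$ is a limit in total variation of such laws under simple policies.
\end{lemma}

\begin{proof}
Under $u$, take the conditional expectation of $p(y|z_{<t})$ given the past actions
and the cells of the past percepts in the $k$-th partition. It converges a.s.\ to
$p(y|z_{<t})$ as $k\to\infty$. Round these expectations to rational probability
vectors, with error at most $1/k$. The densities (\ref{eq:dens}) of the resulting
policies converge a.s.\ and boundedly to that of $p$.
\end{proof}

Let $c_1,c_2,\dots$ enumerate the policies $p^{[N]}$ with $p$ simple and $N\ge1$.

\paradot{The policy $p^*$}
Time is divided into epochs $i=1,2,\dots$. Epoch $i$ consists of $i^4$ rounds of
scale $i$. In its $j$-th round, $p^*$ draws $a_j\in\{1,\dots,i\}$ from a
distribution $w_j$ and starts $c_{a_j}$. With $\eta=i^{-3}$, the distributions are
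defined by
\[
  g_j:=\sum_{t\in\text{round }j}(1-r_t),\qquad
  \hat g_j(a):=\frac{g_j\,\I\{a_j=a\}}{w_j(a)},\qquad
  w_j(a)\propto\exp\Big(-\eta\sum_{j'<j}\hat g_{j'}(a)\Big),
\]
where only rounds of the current epoch are counted. Let $i(t)$ be the epoch that
contains step $t$.

\begin{lemma}\label{lem:master}
In every environment and for every $a$, under $p^*$,
\[
  \liminf_T\frac1T\sum_{t\le T}\big(r_t-v_{i(t)}(c_a,s_{t+1})\big)\ge0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Consider an epoch $i\ge a$, and let $W_j$ be the normalizing sum of $w_j$. The
inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$\ln(W_{j+1}/W_j)\le-\eta g_j+\eta^2g_j^2/(2w_j(a_j))$. Summing over $j$, and
bounding the last $W_j$ below by its $a$-th term, we obtain
\[
  \sum_jg_j-\sum_j\hat g_j(a)\le\frac{\ln i}\eta+\frac\eta2\sum_j\frac{g_j^2}{w_j(a_j)} .
\]
Take expectations given everything up to the start of the epoch. We have
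$\E[g_j^2/w_j(a_j)]\le2i^3$, so the right-hand side has expectation at most $2i^4$.
By (\ref{eq:round}), $\E\hat g_j(a)=i-i\,\E v_i(c_a,\sigma_j)$, where $\sigma_j$ is
the first state of round $j$. Therefore
\[
  \E\sum_{t\in\text{epoch}}r_t\;\ge\;i\sum_j\E v_i(c_a,\sigma_j)-2i^4
  \;\ge\;\E\sum_{t\in\text{epoch}}v_i(c_a,s_{t+1})-3i^4 .
\]
The last step replaces $\sigma_j$ by $\sigma_{j+1}$, at a total cost of at most
$i$, and uses the second identity in (\ref{eq:round}).

Let $Y_i$ be the sum of $r_t-v_i(c_a,s_{t+1})$ over epoch $i$, and let $L_i$ be the
length of the epoch. Then $|Y_i|\le L_i$, $\E L_i=i^5$ and $\E L_i^2\le2i^{10}$.
Since $\sum_ii^{10}/i^{12}<\infty$, martingale convergence and Kronecker's lemma
give, a.s.,
\[
  \sum_{i\le I}Y_i\ge-o(I^6),\qquad\sum_{i\le I}L_i=I^6/6+o(I^6).
\]
In particular $L_I=o(I^6)$, so an unfinished epoch is negligible.
\end{proof}

\paradot{Attainable levels}
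Call $V\in[0,1]$ \emph{attainable} if for every $\delta>0$ there are $p$ and $N$
with $\xi\{s:v_N(p,s)<V-\delta\}\le\delta$.

\begin{lemma}\label{lem:att}
In a confined environment, $\low V(p^*)\ge V$ a.s.\ for every attainable $V$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. By Lemma~\ref{lem:ac}, choose $\delta\in(0,\eps)$ such that
$\xi(B)\le2\delta$ implies $\kappa(B)\le\eps$. Take $p$ and $N$ for this $\delta$.
Steps after $H$ contribute at most $(1-1/N)^H$ to $v_N$. So by
Lemma~\ref{lem:simple}, $v_N(p,\cdot)$ can be approximated in $L^1(\xi)$ by
$v_N(p',\cdot)$ with $p'$ simple. Choose $p'$ such that
$B:=\{v_N(p',\cdot)<V-2\eps\}$ has $\xi(B)\le2\delta$. Then $\kappa(B)\le\eps$.

Let $c$ be the candidate $p'^{[N]}$. Apply the definition of $\kappa$ to the
policies that play $u$ for $n$ steps and then start $c$. It follows that, from
$\xi$-almost every state, the upper frequency of $B$ under $c$ is a.s.\ at most
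$\eps$. From such a state, Lemma~\ref{lem:restart} gives $\low V(c)\ge V-3\eps$
a.s. By (\ref{eq:abel}), the sets
\[
  B_k:=\{s:\ v_i(c,s)<V-4\eps\text{ for some }i\ge k\}
\]
satisfy $\xi(B_k)\to0$. Hence $\kappa(B_k)\le\eps$ for some $k$, and
Lemma~\ref{lem:master} gives $\low V(p^*)\ge V-5\eps$ a.s.
\end{proof}

It remains to show that in a regular environment every recoverable level
$V\in[0,1]$ is attainable. Let $p^{(n)}$ be a policy that acts as $u$ for $n$ steps
and has $\low V\ge V$ a.s.

\paradot{Observed states}
Let $\bar r(s,y)$ be the mean reward, and let $v_N^*$ be the bounded solution of
\begin{equation}\label{eq:bell}
  v_N^*(s)=\max_y\Big\{\tfrac1N\bar r(s,y)+\big(1-\tfrac1N\big)Pv_N^*(s,y)\Big\}.
\end{equation}
It is the optimal discounted value, and a stationary policy achieves it. Let $p_N$
take one random action, after which it sees the state, and then follow that policy.
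Then $v_N(p_N,\cdot)\ge(1-1/N)P_uv_N^*$. Since $\xi P_u\le2\xi$, Fatou's lemma
shows that
\begin{equation}\label{eq:obs}
  \liminf_Nv_N^*\ge V\quad\xi\text{-a.e.}\quad\Longrightarrow\quad V\text{ is attainable.}
\end{equation}
Under $p^{(n)}$, the expected discounted reward from step $n+1$ on, given
$\F_{n+1}$, is at most $v_N^*(s_{n+1})$. As in (\ref{eq:abel}), its lower limit as
$N\to\infty$ is a.s.\ at least $V$. The state $s_{n+1}$ has law $\xi_{n+1}$ and
$n\ge0$ is arbitrary, so the hypothesis of (\ref{eq:obs}) holds.

\paradot{Dominated percepts}
For a history $h$ of length $n$ with positive finite likelihood, Bayes' formula
defines the conditional law $\beta_h$ of $s_{n+1}$. It does not depend on the
policy, and $\beta_h\ll\xi$. Updating $\beta_h$ by a further history $g$ gives
$\beta_{hg}$.

Let $p_h$ be the continuation of $p^{(n)}$ after $h$. Call $h$ \emph{typical} if
$\beta_h$ is defined and $p_h$, started from $\beta_h$, has $\low V\ge V$ a.s.
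Under $u$, almost every history is typical. Fix $\eps>0$. For typical $h$, let
$C_h$ be the least nonnegative integer such that $p_h$, started from $\beta_h$,
satisfies
\begin{equation}\label{eq:line}
  r_{1..j}\ge(V-\eps)j-C_h\quad\text{for all }j
\end{equation}
with probability at least $1/2$. Put $C_h=0$ for all other $h$.

Let $\cal H$ be the set of typical $h$ for which almost every finite extension $hg$
under $u$ is typical as well. Almost every history is in $\cal H$, so $\xi$ is a
mixture of the laws $\beta_h$ with $h\in\cal H$. A dominated family of
probabilities has a countable subfamily with the same common null sets
\cite[Lemma~7]{HS}. So there are $h_1,h_2,\dots\in\cal H$ with
$\xi\ll\sum_i2^{-i}\beta_{h_i}$. We may assume that each of them occurs infinitely
often in this sequence.

Define a policy $p$ that works in turns. If its own history at the start of turn $i$
is $g$, it starts $p_{h_ig}$. It ends the turn when the rewards of the turn first
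violate (\ref{eq:line}) with the constant $C_{h_ig}$.

Suppose that $p$ is started from $\beta_h$, where $h$ occurs in the sequence. At the
start of each turn, $hg$ is a.s.\ typical by (\ref{eq:dens}), and the state has
conditional law $\beta_{hg}$. So each turn with $h_i=h$ lasts forever with
conditional probability at least $1/2$. Hence a.s.\ some turn lasts forever, and
then $\low V(p)\ge V-\eps$. This therefore holds a.s.\ from $\xi$-almost every
state. By (\ref{eq:abel}), and since $\eps$ is arbitrary, $V$ is attainable. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:con}}\label{appB}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $G\subseteq\S$ define $\chi_0=0$ and
$\chi_{n+1}=\I_G+\I_{\S\setminus G}\min_yP\chi_n(\cdot,y)$. From state $s$, every
policy has one of $s_1,\dots,s_n$ in $G$ with probability at least $\chi_n(s)$.

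\begin{lemma}\label{lem:hit}
If $G$ is visited a.s.\ from every state under every stationary policy, then
$\chi_n\uparrow1$ pointwise. In particular, every policy visits $G$ a.s.
\end{lemma}

\begin{proof}
The $\chi_n$ increase to a limit $\chi\le1$. As $\Y$ is finite,
$\chi=\I_G+\I_{\S\setminus G}\min_yP\chi(\cdot,y)$. Let $R$ be the kernel of a
stationary policy that attains the minimum. Then
$\chi=\I_G+\I_{\S\setminus G}R\chi$. The least nonnegative solution of this equation
is the probability of visiting $G$ under $R$, which is $1$.
\end{proof}

Let the dynamics be connected, and let $\mu(Z)=0$. The states from which $u$ a.s.\
never visits $Z$ form a set of $\mu$-measure one. By (\ref{eq:dens}), no policy
visits $Z$ from this set. Applying Lemma~\ref{lem:hit} to it gives
\begin{equation}\label{eq:null}
  \kappa(Z)=0\qquad\text{and}\qquad\sup_p\P^p_s(s_n\in Z)\to0\quad\text{for every }s.
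\end{equation}

By Lemma~\ref{lem:att} it suffices to show that $V^*$ is attainable. We may assume
$V^*>0$.

\paradot{Observed states}
By (\ref{eq:bell}), $\bar r(s,y)\le Nv_N^*(s)-(N-1)Pv_N^*(s,y)$. Summing along a
trajectory and using (\ref{eq:lln}) gives, for every policy,
\[
  \up V\le\limsup_T\frac1T\sum_{t\le T}v_N^*(s_t)\quad\text{a.s.}
\]
Fix $\eps\in(0,V^*)$ and put $D_N:=\{v_N^*>V^*-\eps\}$. It follows that
$V^*\le V^*-\eps+\kappa(D_N)$, so $\kappa(D_N)\ge\eps$. By (\ref{eq:null}) and
Lemma~\ref{lem:ac}, there is $\delta>0$ with $\mu(D_N)\ge\delta$ for all $N$.

By (H1), each state $s$ has a number $n(s)$, independent of $N$, such that $u$
enters $D_N$ within $n(s)$ steps with probability at least $\delta/2$. After $j$
such periods $D_N$ has been missed with probability at most $(1-\delta/2)^j$. The
total length of these periods is finite and does not depend on $N$. So the numbers
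$\tau_N$ of steps that $u$ needs to enter $D_N$ from $s$ form a tight family, and
\[
  v_N^*(s)\ge(V^*-\eps)\,\E^u_s(1-1/N)^{\tau_N}\to V^*-\eps .
\]
By (\ref{eq:obs}), $V^*$ is attainable.

\paradot{Dominated percepts}
Fix $V\ge0$ and $\eps>0$ with $V+\eps<V^*$. Call step $t$ \emph{$m$-good} if
$r_{t..t+j-1}\ge Vj$ for $j=1,\dots,m$. Let $b_m$ be the supremum, over policies
started from $\mu$, of the probability that step $1$ is $m$-good.

\emph{Step 1: from most states, a near future is dominated by $\mu$.}
Let $\Theta$ be the product of the uniform law on $\Y$ and $\vartheta$, and let
$\Lambda_n:=\Theta^n\otimes\mu$. Put
\[
  \Gamma_{n,C}(s):=\sup_{p,\ 0\le f\le1}
  \big\{\E^p_sf(z_{1:n},s_{n+1})-C\Lambda_n(f)\big\}\;\in[0,1].
\]
This function is measurable. Indeed, by Lemma~\ref{lem:simple} and
$L^1$-approximation, the supremum can be restricted to simple policies and to
rational step functions on a countable generating algebra.

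Fix $s$, and let $Z$ be a $\mu$-null set that carries the singular parts of all the
measures $P_u^n(s,\cdot)$. Since the percepts are dominated, the law of
$(z_{1:n},s_{n+1})$ under $\P^u_s$, restricted to $s_{n+1}\notin Z$, has a density
$\rho$ with respect to $\Lambda_n$. By (\ref{eq:dens}),
\[
  \Gamma_{n,C}(s)\le\sup_p\P^p_s(s_{n+1}\in Z)+\Lambda_n\big((A^n\rho-C)^+\big).
\]
By (\ref{eq:null}), $\lim_n\lim_C\Gamma_{n,C}(s)=0$ for every $s$.
Lemma~\ref{lem:ac} therefore provides $n$ and $C>0$ with
$\kappa\{\Gamma_{n,C}>\eps/3\}\le\eps/3$. Fix them.

\emph{Step 2: $b_m$ is bounded away from zero.}
We use the covering argument of \cite{KW}. Going from left to right, cut the steps
$1,\dots,T$ into single $m$-good steps, stretches of at most $m$ steps with average
reward below $V$, and a remainder of fewer than $m$ steps. This gives
\[
  r_{1..T}\le VT+\#\{t\le T:\ t\text{ is $m$-good}\}+m .
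\]
Some policy $p$ has $\up V(p)>V+\eps$ with positive probability. On that event the
upper frequency of $m$-good steps is at least $\eps$.

Given $z_{<t}$, let $f(g,s')$ be the probability that the continuation of $p$ after
$z_{<t}g$, started in $s'$, has an $m$-good first step. Here $g$ has length $n$. For
each $g$ we have $\mu(f(g,\cdot))\le b_m$, so $\Lambda_n(f)\le b_m$. Hence
\[
  \P(t+n\text{ is $m$-good}\mid\F_t)\le\Gamma_{n,C}(s_t)+Cb_m .
\]
By (\ref{eq:lln}), the upper frequency of $m$-good steps is a.s.\ at most
$2\eps/3+Cb_m$. Thus $b_m\ge b:=\eps/(3C)$ for every $m$.

\emph{Step 3: one policy serves all $m$.}
Encode a policy by the functions $a_t(z_{<t},y_t)=\prod_{i\le t}p(y_i|z_{<i})$. A
sequence of $[0,1]$-valued functions arises in this way, up to null sets, exactly
when
\[
  \sum_ya_1(y)=1,\qquad\sum_ya_{t+1}(z_{1:t},y)=a_t(z_{<t},y_t)\quad\Theta^t\text{-a.e.}
\]
These sequences form a compact set in the product of the weak$^*$ topologies of
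$L^\infty$. The probability from $\mu$ that step $1$ is $m$-good is the integral of
$a_m$ against a fixed integrable function, so it is continuous. The sets on which it
is at least $b$ are closed, nonempty and decreasing in $m$. A policy $p_\infty$ in
their intersection, started from $\mu$, has $r_{1..j}\ge Vj$ for all $j$ with
probability at least $b$.

\emph{Step 4: retrying.}
Start from $\xi$ and repeat the following. Let $\beta$ be the conditional law of the
current state given the history. By (H1), take the least $k$ such that
$\frac1k\sum_{t=1}^k\beta P_u^t$ is within $b/2$ of $\mu$ in total variation. Play
$u$ for a number of steps drawn uniformly from $\{1,\dots,k\}$. Then start
$p_\infty$, and follow it until its running average first falls below $V$.

Each attempt lasts forever with conditional probability at least $b/2$. So this
policy has $\low V\ge V$ a.s.\ from $\xi$-almost every state. By (\ref{eq:abel}),
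and since $V<V^*$ is arbitrary, $V^*$ is attainable. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:nec}}\label{appC}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Clearly (c) implies (a). A policy that sees the states can simulate any percepts, by
sampling them from their conditional law given $(s_t,y_t,s_{t+1})$. So under (b)
every environment in (c) is confined, and (c) follows from Theorem~\ref{th:con}.

We prove that (a) implies (b). In this appendix policies see all states, including
the first. Write $\mu_\pi$ for the invariant probability of a stationary policy$\pi$, and $\mu=\mu_u$. By Lemma~\ref{lem:hit}, every policy a.s.\ visits every set
of positive $\lambda$-measure.

\paradot{Step 1: uniform recurrence}
A \emph{flow} is a family $(m_y)_{y\in\Y}$ of possibly infinite measures on $\S$
whose sum $m$ satisfies $m=\sum_y\int m_y(ds)P(\cdot|s,y)$. If $m$ is
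$\sigma$-finite, it is invariant for the stationary policy
$\pi(y|\cdot)=dm_y/dm$. Conversely, each $\mu_\pi$ comes from a flow. We claim that
if $\lambda(G)>0$, then there is $c(G)>0$ with
\begin{equation}\label{eq:flow}
  m(G)\ge c(G)\,m(\S)\quad\text{for every flow.}
\end{equation}
This is a Borel analogue of Fisher's bound on mean return times \cite{Fisher}.

If the claim fails, rescaling gives flows $m^j$ with $m^j(G)\le2^{-j}$ and
$m^j(\S)\ge1$. Their sum is a flow with $m(G)<\infty=m(\S)$. The functions of
Lemma~\ref{lem:hit} satisfy $\chi_{n+1}\le\I_G+P\chi_n(\cdot,y)$ for each $y$. Hence
$m(\chi_n)\le n\,m(G)$, and since $\chi_n\uparrow1$, the measure $m$ is
$\sigma$-finite. So it is invariant for the kernel $R$ of a stationary policy $\pi$.
By Fatou's lemma, (H1) and (H2),
\[
  m(G)=\liminf_n\int\frac1n\sum_{t=1}^nR^t(s,G)\,m(ds)\ge\mu_\pi(G)\,m(\S)=\infty,
\]
a contradiction.

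\paradot{Step 2: closing a finite run into a flow}
Let $\lambda(G)>0$, and let $G$ be small for $P_u$, with
$P_u^\ell(s,\cdot)\ge\alpha\psi$ on $G$. We use the splitting construction
\cite[Ch.~5]{MT}. Start from $\psi$, follow any policy for $n$ steps, and play $u$
afterwards. In this second phase, whenever the state $s_t$ is in $G$ and no attempt
is in progress, begin an attempt of $\ell$ steps. At its end, stop with probability
\[
  \alpha\,\frac{d\psi}{dP_u^\ell(s_t,\cdot)}(s_{t+\ell}),
\]
using a jointly measurable version of the density.

Each attempt succeeds with probability $\alpha$. So the stopping time $\tau$ is
a.s.\ finite, and $s_\tau$ has law $\psi$. Since $s_1$ has the same law, the
measures
\[
  m_y(B):=\E\sum_{t<\tau}\I\{s_t\in B,\ y_t=y\}
\]
form a flow. Let $\eta_n(B)$ be the expected number of visits to $B$ in the first
$n$ steps. All later visits to $G$ before $\tau$ occur during attempts, so
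\begin{equation}\label{eq:close}
  m\ge\eta_n,\qquad m(G)\le\eta_n(G)+\ell/\alpha .
\end{equation}

This has the following consequence.
\begin{itemize}
\item[$(*)$] If $\lambda(G)>0$, there is an initial state from which no policy makes
the frequency of $G$ tend to $0$ a.s.
\end{itemize}
To see this, use (H3) to shrink $G$ to a small set of positive $\lambda$-measure. If
$(*)$ fails, the minimal expected number of visits to $G$ in $n$ steps is $o(n)$
from every state. Backward induction gives a measurable minimizing policy, and by
dominated convergence it has $\eta_n(G)=o(n)$. But (\ref{eq:flow}) and
(\ref{eq:close}) give $c(G)\,n\le\eta_n(G)+\ell/\alpha$.

From now on assume that (a) holds and (b) fails. We shall contradict $(*)$.

\paradot{Step 3: stationary policies charge sets of small measure}
There are an initial state, sets $B_k\downarrow\emptyset$ and $\delta>0$ with
$\kappa(B_k)\ge\delta$ for all $k$. Fix $k$. By (a), some policy $p$ makes the
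frequency of $B_k$ converge a.s.\ to $\kappa(B_k)$ from that state.

Let $M_n(s)$ be the maximal expected number of visits to $B_k$ in $n$ steps from
$s$, and put $F:=\{\liminf_nM_n/n\ge\delta\}$. Under $p$, the expected frequency of
$B_k$ in steps $t,\dots,t+n-1$, given $\F_t$, is at most $M_n(s_t)/n$ and tends to
$\kappa(B_k)$. So $p$ a.s.\ never leaves $F$, which forces $\lambda(F)=1$. From any
state, $u$ therefore enters $F$ a.s. Fatou's lemma then gives
$\liminf_nM_n/n\ge\delta$ everywhere.

Fix a small set $G_0$ for $P_u$ with $\lambda(G_0)>0$, independently of $k$. Apply
Step~2 to $G_0$ and to the policy that achieves $M_n$. For large $n$, the resulting
flow has $m(B_k)\ge\delta n/2$ and $m(\S)\le2n/c(G_0)$. Normalizing it gives a
stationary policy $\pi$ with $\mu_\pi(B_k)\ge\delta c(G_0)/4$. Since
$\mu(B_k)\to0$, we conclude that
\[
  \theta:=\inf_{\eps>0}\ \sup\{\mu_\pi(D):\ \pi\text{ stationary},\ \mu(D)\le\eps\}\;>\;0 .
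\]

\paradot{Step 4: a set that can be avoided by luck}
As in the splitting lemma of Kadec and Pe\l czy\'nski \cite{KP}, we choose sets that
exhaust $\theta$. Take stationary policies $\pi_k$ and sets $D_k$, $k\ge1$, such that
$\mu_k:=\mu_{\pi_k}$ satisfies $\mu_k(D_k)\to\theta$. The numbers $\mu(D_k)\to0$ can
be made as small as we wish. Put
\[
  e_k(s):=A^k\sum_{t=0}^kP_u^t(s,D_k),\qquad
  G:=\{s:\ e_k(s)<1/k\text{ for all }k\ge1\}.
\]
By Markov's inequality, $\mu(\S\setminus G)\le\sum_kk(k+1)A^k\mu(D_k)$. Since
$\lambda\ll\mu$, we can make this sum so small that $\lambda(G)>0$. The set $G$ is
disjoint from every $D_k$. By (\ref{eq:dens}), from a state in $G$ every policy
enters $D_k$ within $k$ steps with probability less than $1/k$.

Fix an integer $K\ge3$. Let $f_k(s)$ be the probability, under $\pi_k$ from $s$, of
the event
\begin{equation}\label{eq:luck}
  \text{for some $n>k$, fewer than $n/K$ of the next $n$ states lie in $G$.}
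\end{equation}
Consider the stationary chain $s_0,s_1,\dots$ of $\pi_k$. Put $d_t=\I_{D_k}(s_t)$
and $g_t=\I_G(s_t)$, and define the queueing variable of Loynes \cite{Loynes},
\[
  W_t:=\sup_{n\ge0}\sum_{i=t}^{t+n-1}(d_i-Kg_i),\qquad\text{so that}\quad
  W_0=(W_1+d_0-Kg_0)^+ .
\]
By ergodicity, $W_0$ is either a.s.\ infinite or a.s.\ finite. If it is infinite,
then $\P(g_0=1,W_1>0)=\mu_k(G)\ge c(G)$. If it is finite, then $d_0g_0=0$ gives
\[
  W_0-W_1\ge d_0-Kg_0\I\{W_1>0\}.
\]
The left-hand side has mean zero, as one sees by truncating the identically
distributed variables $W_0,W_1$ and using $|W_0-W_1|\le K$. Hence
$\P(g_0=1,W_1>0)\ge\mu_k(D_k)/K$.

Put $a:=\frac14\min\{c(G),\theta/K\}$. In both cases $\P(g_0=1,W_1>0)\ge3a$ for
large $k$. If $W_1>0$, there is $n$ with $d_{1..n}>Kg_{1..n}$. Then fewer than $n/K$
of $s_1,\dots,s_n$ lie in $G$, and at least one lies in $D_k$. So (\ref{eq:luck})
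holds unless $D_k$ is entered within $k$ steps. It follows that
$\int_Gf_k\,d\mu_k\ge3a-1/k$. For large $k$, the set $E_k:=G\cap\{f_k>a\}$ therefore
has $\mu_k(E_k)\ge a$.

The sets $E_k$ and $D_k$ are disjoint, so
$\liminf_k\mu_k(D_k\cup E_k)\ge\theta+a$. By the definition of $\theta$, no
subsequence of $\mu(E_k)$ can tend to $0$. Hence the set $H$ of states that lie in
infinitely many $E_k$ has $\mu(H)>0$.

\paradot{Step 5: repeating the gamble}
From any initial state, repeat the following. Play $u$ until a step $t$ with
$s_t\in H$, which exists a.s.\ by (H2). Take the least $k\ge Kt$ with $s_t\in E_k$.
Follow $\pi_k$ for the least number of steps within which (\ref{eq:luck}) occurs
with probability greater than $a$.

Each trial succeeds with conditional probability greater than $a$, so a.s.\
infinitely many succeed. After a success, at most $t+n/K\le2n/K$ of the first $t+n$
states lie in $G$. Thus the upper frequency of $\S\setminus G$ is a.s.\ at least
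$1-2/K$.

The set $G$ does not depend on $K$. So for the reward $\I_{\S\setminus G}$ we have
$V^*=1$ from every initial state. By (a), from every initial state some policy makes
the frequency of $G$ tend to $0$ a.s. This contradicts $(*)$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
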